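\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\err}{\mathsf{err}}

\title{\bf Principal Component Analysis That Is Fair to Every Coalition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair PCA asks several groups to share one $r$-dimensional subspace. We look for a subspace that no coalition of groups would want to leave: groups forming a fraction $\alpha$ of the population should not all be able to lower their reconstruction losses with $\alpha r$ dimensions of their own. This is the core of cooperative game theory, and it strengthens weak Pareto optimality. The usual fairness criteria for PCA can miss it by about $r/2$ dimensions. We prove that it is always attainable up to an absolute constant. For every dataset and any number $k$ of groups, there is a Pareto optimal subspace of dimension exactly $r$ such that less than a fraction $(\ell+40)/r$ of the population prefers any given $\ell$-dimensional subspace. Some positive constant is necessary, and $O(\log\min\{k,r\})$ extra dimensions remove it. The guarantee holds, up to any prescribed tolerance, at every local maximum of one smooth potential. An ascent method therefore reaches it in polynomial time, without computing the groups' own principal subspaces. Since each sample may be its own group, all subpopulations are protected at once and no sensitive feature has to be observed. The main tool is an extension of Foster's theorem on electrical networks to arbitrary orthonormal frames.
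\end{abstract}

\section{Introduction}
Many learning systems begin by reducing the dimension of their data, most often with principal component analysis (PCA). What is discarded at this step is lost to every later model. Since PCA minimizes a total error, it may discard much more about some groups of people than about others.

Fair PCA addresses this by comparing each group's loss on the shared subspace with the loss it would have on a subspace of its own. \citet{samadi2018} and \citet{tanti2019} minimize the largest of these differences by semidefinite programming, using a number of extra dimensions that grows with the number $k$ of groups. \citet{kamani2019} keep the dimension at exactly $r$ and seek a Pareto optimal compromise by a gradient method with adaptive weights. Their work leaves three difficulties. In the nonconvex problem the method is only shown to reach a stationary point. Pareto optimality does not say which of the many compromises is fair. And the optimal subspace of every group has to be computed first, a step they ask to avoid.

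In this paper we combine the two ideas behind their formulation, Pareto optimality and the comparison with what a group could do alone. Every set of groups is entitled to a number of dimensions proportional to its size. The shared subspace should be such that no set of groups can use its entitlement to improve all of its members. This is the \emph{core} \citep{foley1970,fain2016}. It places exponentially many constraints on a nonconvex set, so it is not clear that it can be met even approximately. A general theorem of \citet{jiang2020} meets it after dividing all entitlements by a constant, and in their generality that constant cannot be less than $2$.

We show that for PCA it is enough to \emph{subtract} a constant, independent of the data, the dimensions and the number of groups. Moreover, a local ascent method finds such a subspace from any starting point. Table~\ref{tab} places this among earlier results.

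\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Guarantee & Dimension & Algorithm\\ \hline
\citet{samadi2018} & min--max disparity & $r+k-1$ & SDP\\ \hline
\citet{tanti2019} & concave welfare & $r+O(\sqrt k)$ & SDP\\ \hline
\citet{kamani2019} & Pareto stationarity & $r$ & gradient descent\\ \hline\hline
From \citet{jiang2020} & $w<32\,\ell/r$ & $r$ & existence only\\ \hline
\textbf{This work} & $w<(\ell+40)/r$ & $r$ & local ascent\\ \hline
\textbf{This work} & $w<\ell/r$ & $r+O(\log\min\{k,r\})$ & local ascent, rounding\\ \hline
\end{tabular}
\caption{Guarantees for $k$ groups and target dimension $r$. Here $w$ is the share of the population that prefers an arbitrary $\ell$-dimensional subspace to the output. The first three rows pursue other criteria, whose optima can have $w=1/2$ at $\ell=2$ for every $r\ge3$ (Example~\ref{ex}).}
\label{tab}
\end{table}

\paragraph{Contributions}
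\begin{itemize}
\item We prove that a Pareto optimal subspace of dimension exactly $r$ always lies in the core up to $40$ dimensions. With $O(\log\min\{k,r\})$ extra dimensions the core conditions hold exactly (Theorem~\ref{thm:exist}).
\item We show that the core can be empty for every $r\ge2$, and that $40$ cannot be replaced by an arbitrarily small number (Theorem~\ref{thm:empty}).
\item We construct a potential whose approximate second-order stationary points all have the global fairness guarantee (Theorem~\ref{thm:land}). This gives a deterministic polynomial-time algorithm (Theorem~\ref{thm:alg}) and a guarantee for unobserved subpopulations (Corollary~\ref{cor}).
\item We extend Foster's bound on the sum of effective resistances from coordinate vectors to any orthonormal frame (Lemma~\ref{lem:foster}). This is what makes the loss independent of $r$.
\end{itemize}

\section{Related Work}
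One line of work on fair PCA hides the sensitive feature \citep{olfat2019}. We belong to the other line, which distributes the reconstruction loss. Besides the papers above, it includes eigenvalue methods for two groups \citep{shen2026}, hardness and bicriteria results for the largest loss \citep{song2024}, and statistical analyses of worst-group criteria \citep{fries2026,xu2026}. These works optimize an aggregate of the losses of a fixed list of groups. We know of none that studies the core.

For divisible public goods the core is nonempty by Lindahl equilibrium \citep{foley1970}. \citet{kroer2026} compute such an equilibrium under funding caps, which corresponds to a convex and diagonal version of our problem. For indivisible goods, \citet{becker2026} recently proved that the core of an approval election is nonempty, and \citet{skowron2026} obtained the core up to one project for additive utilities. These results do not cover PCA, because captured variance is not additive, or even subadditive, in the chosen lines: two lines nearly orthogonal to a point can span a plane containing it. The theorem of \citet{jiang2020} needs only monotone preferences, so it does apply, with a fine net of lines as candidates. Its factor has since been lowered, but their lower bound of $2$ limits every result of that generality. \citet{chen2019} brought the core to clustering.

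Several ideas below have precedents. Our potential is a capped form of the scaling functional of \citet{tyler1987} and \citet{barthe1998}. Using a potential with an inner optimization over payments to reach the core is the approach of \citet{kroer2026} and \citet{becker2026}. Summing second-order conditions to get a global guarantee is familiar from low-rank semidefinite programming \citep{mei2017}. The idea of bounding transfer currents by the dissipation of an entropy comes from work on the localization of electrical flows \citep{schild2018,gurel2026}. The bounds there grow with the logarithm of the size of the network, and we need one that does not.

\section{Problem Formulation}
We write $\langle A,B\rangle=\tr(A^\top B)$, $[A,B]=AB-BA$, $a_+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\F$. A scalar function of a symmetric matrix acts on its eigenvalues.

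\subsection{PCA}
Let $\mathcal P_r=\{U\in\R^{d\times r}:U^\top U=I\}$, and identify $U$ with its column space. The reconstruction loss of a data matrix $X\in\R^{n\times d}$ is $\mathcal L(U)=\|X-XUU^\top\|_\F^2$. PCA minimizes it over $\mathcal P_r$.

\subsection{Fair PCA}
The rows of $X$ are divided into $k$ nonempty groups with data matrices $X_1,\dots,X_k$. Group $i$ has a \emph{share} $w_i\ge0$, with $\sum_iw_i=1$. The shares may be equal, or proportional to the group sizes, or anything else. We put $w(S)=\sum_{i\in S}w_i$.

\begin{definition}[Group Loss and Disparity Error]
For a subspace $U$ of any dimension, the loss of group $i$ is
\[
\mathcal L_i(U)=\|X_i-X_iUU^\top\|_\F^2=\|X_i\|_\F^2-\langle X_i^\top X_i,UU^\top\rangle .
\]
Its disparity error is $\mathcal E_i(U)=\mathcal L_i(U)-\min_{V\in\mathcal P_r}\mathcal L_i(V)$.
\end{definition}

A subspace $U\in\mathcal P_r$ is \emph{Pareto optimal} if no subspace in $\mathcal P_r$ lowers one $\mathcal E_i$ without raising another. The pairwise formulation of \citet{kamani2019} asks instead for Pareto optimality with respect to $\mathcal L$ and the penalties $\frac12(\mathcal E_i-\mathcal E_j)^2$.

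\section{Core Fair Subspace}
\subsection{Existing criteria and their limitations}
The following instance adapts a standard type of example from committee elections \citep{peters2020}.

\begin{example}\label{ex}
Let $m\ge2$, $k=2m$ and $r=m+1$, with equal shares. Each group consists of two standard basis vectors. Group $i\le m$ has $e_0$ and $e_i$, and each other group has two vectors used by no one else. Here $\mathcal E_i=\mathcal L_i$. A projector $P$ of rank $r$ has total loss $4m-r-(m-1)P_{00}\ge2m$. The span of $e_0$ and one point from each of the last $m$ groups gives every group loss $1$.

Hence every solution of the pairwise formulation has all losses equal to $1$. So does every optimum of min--max disparity, of max--min captured variance, and of the product of captured variances. Yet the plane spanned by $e_0$ and $e_1+\dots+e_m$ gives the first $m$ groups loss $1-1/m$. Half of the population is better served by $2$ dimensions than by the shared $r$.
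\end{example}

\subsection{Core fair subspace}
For $\epsilon\ge0$, the set of groups that prefer $V$ to $U$ by a margin $\epsilon$ is
\[
S_\epsilon(V,U)=\{i\in[k]:\ \mathcal L_i(V)<\mathcal L_i(U)-\epsilon\|X_i\|_\F^2\}.
\]

\begin{definition}[Stability and the Core]
Fix the target dimension $r$. A subspace $U$ is $(\beta,\epsilon)$-stable if
\[
w\big(S_\epsilon(V,U)\big)<\frac{\ell+\beta}{r}\qquad\text{for all }\ell\in[d]\text{ and all }V\in\mathcal P_\ell .
\]
It is $\beta$-stable if it is $(\beta,0)$-stable. The core is the set of $0$-stable subspaces in $\mathcal P_r$.
\end{definition}

Thus $U$ is $\beta$-stable when no coalition $S$ can improve all its members with at most $w(S)r-\beta$ dimensions. For $S=[k]$ and $\beta=0$ this is weak Pareto optimality. For $S=\{i\}$ it says that group $i$ does at least as well as with its own PCA in dimension $\lfloor w_ir-\beta\rfloor_+$. The definition is unchanged if any group rescales its data, and it does not involve the groups' optimal losses.

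\subsection{Existence}
\begin{theorem}[Existence]\label{thm:exist}
There is an absolute constant $C$ such that, for all data, all shares and all $1\le r\le d$:
\begin{enumerate}
\item[(a)] some Pareto optimal subspace of dimension exactly $r$ is $40$-stable;
\item[(b)] for each $\beta\in(0,\frac12]$, some subspace of dimension at most $r+C\log(1/\beta)$ is $\beta$-stable;
\item[(c)] some subspace of dimension at most $r+C\log(2\min\{k,r\})$ is $0$-stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:exist} derives this from Theorem~\ref{thm:alg}.
\end{proof}

Part (a) is best possible apart from the value of its constant.

\begin{theorem}[Empty Core]\label{thm:empty}
There are $\beta_0>0$ and an instance with $r=2$ in which no plane is $\beta_0$-stable. For every $r\ge2$ there is an instance whose core is empty.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:empty}.
\end{proof}

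\section{Adaptive Optimization}
Fix $\epsilon\in(0,1]$ and an integer $s$ with $4\le s<r<d$. The main case is $s=17$. We write $\poly$ for any positive quantity bounded by $(2dk/\epsilon)^{C'}$ with $C'$ an absolute constant.

\subsection{A potential with adaptive weights}
Define normalized covariances and budgets by
\[
A_i=\frac{X_i^\top X_i}{\|X_i\|_\F^2}+\frac\epsilon d I,\qquad c_i=(r-s-1)w_i+\frac1k ,
\]
reading the first fraction as $0$ if $X_i=0$. Then $\tr A_i\le2$ and $\sum_ic_i=r-s$. For subspaces of any dimensions,
\begin{equation}\label{eq:pref}
i\in S_\epsilon(V,U)\quad\Longrightarrow\quad\langle A_i,VV^\top\rangle\ge\langle A_i,UU^\top\rangle ,
\end{equation}
since the first term of $A_i$ gains more than $\epsilon$ and the second loses at most $\epsilon$.

We need a smooth version $f$ of $\min\{\lambda,1\}$. For $\lambda>0$ let
\[
f(\lambda)=\int_0^\lambda\big(1-r^3(u-1)_+^3\big)_+^3\,du,\qquad h(\lambda)=\frac{f(\lambda)}\lambda,\qquad\phi(\lambda)=\int_0^\lambda h(u)\,du .
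\]
The function $f$ is $C^3$ and nondecreasing, and
\begin{equation}\label{eq:f}
\min\{\lambda,1\}\le f(\lambda)\le\min\{\lambda,1+1/r\}.
\end{equation}
So $\phi$ is linear up to $1$ and grows logarithmically afterwards. The potential is
\[
\Phi(U)=\min_{x\in\R^k}F(U,x),\qquad F(U,x)=\tr\phi\Big(\sum_{i}e^{x_i}\,U^\top A_iU\Big)-\sum_ic_ix_i .
\]
It depends only on the span of $U\in\mathcal P_r$. At the minimizing $x$ we use the notation
\[
t_i=e^{x_i},\qquad M=\sum_it_iA_i,\qquad B=U^\top MU,\qquad P=UU^\top,\qquad H=\nabla_x^2F .
\]
A \emph{unit direction} at $U$ is a matrix $\Delta\in\R^{d\times r}$ with $U^\top\Delta=0$ and $\|\Delta\|_\F=1$. It defines the geodesic $U_\Delta(\alpha)=\exp\big(\alpha(\Delta U^\top-U\Delta^\top)\big)U$.

\begin{lemma}[Adaptive Weights]\label{lem:weights}
The function $F(U,\cdot)$ is convex and has a unique minimizer. There,
\begin{equation}\label{eq:budget}
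t_i\langle A_i,Uh(B)U^\top\rangle=c_i\quad(i\in[k]),\qquad\qquad\tr(I-B)_+\ge s,
\end{equation}
and $t_i,1/t_i,\|M\|,\|M^{-1}\|,\|H^{-1}\|\le\poly$. The potential $\Phi$ is $C^3$, with gradient
\begin{equation}\label{eq:grad}
\nabla\Phi(U)=2(I-P)MUh(B).
\end{equation}
Its value and its first three derivatives along the geodesics $U_\Delta$ are bounded in absolute value by some $\Lambda$ with $1\le\Lambda\le\poly$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

The weights act as prices. Group $i$ offers $t_iu^\top A_iu$ for a unit vector $u$. If the total offer for an eigendirection of $B$ exceeds $1$, the factor $h(B)$ scales the payments down to about $1$. By \eqref{eq:budget}, each group then spends exactly its budget.

\subsection{Core fair PCA}
We call $U$ \emph{$\gamma$-stationary} if, for every unit direction $\Delta$, the first and second derivatives of $\alpha\mapsto\Phi(U_\Delta(\alpha))$ at $0$ are at most $\gamma$. Every local maximum has this property. Algorithm~1 finds such a point.

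\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Core Fair PCA}\\
\textbf{Input:} $X_1,\dots,X_k$, shares $w$, parameters $r,s,\epsilon,\gamma$, and any $U\in\mathcal P_r$.
\begin{enumerate}
\item Compute the weights $t$ by minimizing $F(U,\cdot)$, and compute the gradient \eqref{eq:grad}.
\item If the gradient has Frobenius norm above $3\gamma/4$, let $\Delta$ be its direction. Otherwise, if the Hessian of $\Phi$ has an eigenvalue above $3\gamma/4$, let $\Delta$ be a corresponding unit eigenvector. If neither holds, return $U$.
\item Replace $U$ by whichever of $U_\Delta(\pm\gamma/(2\Lambda))$ has the larger potential, and go to step 1.
\end{enumerate}
\end{minipage}}
\end{center}

The next lemma turns prices into a bound for all coalitions. In it, $N$ is a discount on directions outside $U$, and $P'$ represents optional extra dimensions.

\begin{lemma}[Certificate]\label{lem:cert}
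Let $0\preceq N\preceq I-P$, and let $P'\preceq I-P$ be a projector. Put
\[
G=Uh(B)U^\top+I-P-N,\qquad\kappa=\|G^{1/2}MG^{1/2}\| .
\]
If $Q$ is a projector of rank $\ell$ and $\langle A_i,Q\rangle\ge\langle A_i,P+P'\rangle$ for all $i\in S$, then
\[
(r-s-1)\,w(S)\le\kappa\ell+\sum_{i=1}^kt_i\langle A_i,N-P'\rangle_+ .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

We must therefore show that directions outside $U$ attract offers only slightly above $1$, in total. If the weights were fixed, rotating an inside direction with offer below $1$ toward an outside direction with offer above $1$ would raise the potential. But the weights respond to the rotation and cancel part of the gain. The size of this response is governed by $H^{-1}$, which can be very large. We will see that $H$ dominates a graph Laplacian, so the response is bounded by a kind of effective resistance. The following inequality shows that most of these resistances are small.

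\begin{lemma}[Foster Inequality for Frames]\label{lem:foster}
Let $J_1,\dots,J_k$ be mutually orthogonal projectors that sum to the identity on a Euclidean space, and put $D(z)=\sum_iz_iJ_i$. Let $K$ be symmetric, and let $H\in\R^{k\times k}$ be positive definite with
\[
z^\top Hz\ge\tfrac12\|[K,D(z)]\|_\F^2\qquad\text{for all }z\in\R^k .
\]
For orthonormal vectors $v_1,\dots,v_m$, define $g_{ab}\in\R^k$ by $g_{ab}^\top z=v_a^\top[K,D(z)]v_b$. Then
\[
\sum_{a<b}g_{ab}^\top H^{-1}g_{ab}\le4m .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:foster}.
\end{proof}

Each term is at most $1$, so the obvious bound is $\binom m2$. When the $J_i$ have rank one and the $v_a$ are coordinate vectors, each term is at most a conductance $K_{ab}^2$ times an effective resistance. In that case the theorem of \citet{foster1949} bounds the sum by $m-1$.

\begin{theorem}[Local Optima Are Globally Fair]\label{thm:land}
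There is $\gamma_0=1/\poly$ such that the following hold for every $\gamma_0$-stationary $U\in\mathcal P_r$.
\begin{enumerate}
\item[(a)] For all $\ell$ and all $V\in\mathcal P_\ell$, we have $\ w(S_\epsilon(V,U))\le\dfrac{s-1}{s-3}\cdot\dfrac{\ell}{r-s-1}$.
\item[(b)] If $s=17$, then $U$ is $(40,\epsilon)$-stable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:land}.
\end{proof}

Part (a) protects the small coalitions about which (b) says nothing. For $s=17$, a coalition that prefers a single line has share at most $8/(7(r-18))$.

\begin{theorem}[Convergence]\label{thm:alg}
For every $\epsilon\in(0,1]$ and $1\le r\le d$, a deterministic algorithm finds a $(40,\epsilon)$-stable subspace of dimension exactly $r$ in a number of arithmetic operations polynomial in $n$, $d$ and $1/\epsilon$. The same holds for $(\beta,\epsilon)$-stable and $(0,\epsilon)$-stable subspaces with the dimensions stated in Theorem~\ref{thm:exist}(b) and (c).
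\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

Because the constant does not depend on $k$, we may treat every sample as a group.

\begin{corollary}[No Sensitive Feature]\label{cor}
Draw $n\ge C r^2(d^2+\log(1/p))$ independent samples from any distribution on $\R^d$, where $C$ is an absolute constant. Apply Theorem~\ref{thm:alg} with one group per sample and equal shares. With probability at least $1-p$, the output $U\in\mathcal P_r$ satisfies, for all $\ell$ and all $V\in\mathcal P_\ell$,
\[
\Pr_x\big[\operatorname{dist}(x,V)^2<\operatorname{dist}(x,U)^2-\epsilon\|x\|^2\big]<\frac{\ell+41}r .
\]
\end{corollary}
\begin{proof}
These events have the form $\{x:x^\top Zx>0\}$ with $Z$ symmetric, so their VC dimension is at most $d(d+1)/2$. By uniform convergence \citep[Theorem~6.8]{shalev2014}, with probability at least $1-p$ all their empirical frequencies are within $1/r$ of their probabilities.
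\end{proof}

\subsection{Comparison with other approaches}
As in \citet{kamani2019}, the direction \eqref{eq:grad} combines the groups' gradients with weights that are recomputed by a convex program at each step. Their weights give a common descent direction, so their method can stop anywhere on the Pareto frontier. Ours balance the budgets, and this is what lets a local condition imply a global one.

Both the shape of $\phi$ and Lemma~\ref{lem:foster} are needed in our argument. With $\phi(\lambda)=\lambda$ the potential would be the logarithm of the Nash welfare $\prod_i\langle A_i,P\rangle^{c_i}$ plus a constant, and Nash welfare fails on Example~\ref{ex}. Without Lemma~\ref{lem:foster} we would have only Theorem~\ref{thm:land}(a), where the best choice of $s$ loses $\Theta(\sqrt r)$ dimensions.

Stability is a different requirement from equal disparity errors. Example~\ref{ex} shows that the two can select different subspaces, and we make no claim about the min--max objective. Exact Pareto optimality is part of Theorem~\ref{thm:exist}, but we do not claim it for the computed subspace.

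\section{Conclusion}
A single subspace of dimension $r$ can be fair to every coalition of groups up to a constant number of dimensions, and local ascent finds it. Several questions remain. We have not optimized the constant $40$, which carries no information for $r\le40$, or the degree of the running time. We do not know whether $4m$ in Lemma~\ref{lem:foster} can be lowered to Foster's $m-1$. Finally, the worst-case number of extra dimensions needed for exact stability lies between $1$ and $O(\log\min\{k,r\})$, and we do not know whether it is bounded.

\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
\begin{proof}
Take the subspaces $U_\epsilon$ given by Theorem~\ref{thm:alg}. By compactness, along some sequence $\epsilon\to0$ they have a fixed dimension and converge to a subspace $U$. For each $V$, continuity gives $S_0(V,U)\subseteq S_\epsilon(V,U_\epsilon)$ for all small $\epsilon$ in the sequence. So $U$ has the stated stability in each of the three cases.

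For (a), minimize $\mathcal L$ over the compact set of $U'\in\mathcal P_r$ with $\mathcal L_i(U')\le\mathcal L_i(U)$ for all $i$. A minimizer $U'$ is Pareto optimal, and $S_0(V,U')\subseteq S_0(V,U)$ for every $V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:empty}}\label{app:empty}
\begin{proof}
Let $W\in\R^{12\times4}$ have the rows $(e_p\pm e_q)^\top/\sqrt6$ for $1\le p<q\le4$. Its columns are orthonormal and each has six nonzero entries. Put $\Pi=WW^\top$ and $\Gamma=I+\theta\Pi$, and let $v_i=\Gamma^{1/2}e_i$ for $i\in[12]$. For $S\subseteq[12]$ and $z\in\R^S$, the shortest $y$ with $v_i^\top y=z_i$ for all $i\in S$ has
\[
\|y\|^2=z^\top\Gamma_S^{-1}z\le\|z\|^2,
\]
where $\Gamma_S$ is the principal submatrix on $S$. For $Z\succeq0$ put $b_i=v_i^\top Zv_i$ and
\[
\operatorname{cost}(Z)=\min\{z^\top\Gamma_S^{-1}z:\ |S|=6,\ z_i^2=b_i\text{ for }i\in S\}.
\]

\emph{Claim.} There are $\theta\in(0,\frac12]$ and $\eta>0$ such that $\operatorname{cost}(Z)\le(1-\eta)\tr(Z)/2$ for every $Z\succeq0$ of rank at most $2$.

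Suppose not. By homogeneity and compactness there are a sequence $\theta\to0$ and matrices $Z_\theta\to Z_0$, of trace $2$ and rank at most $2$, with $\operatorname{cost}(Z_\theta)\ge1$. Any six of the $b_i$ then sum to at least $1$, while
\[
\sum_ib_i=2+\theta\langle\Pi,Z_\theta\rangle\le2+2\theta .
\]
So every sum of six lies in $[1,1+2\theta]$, and $b_i=\frac16+O(\theta)$.

Let $S$ be the support of a column of $W$, and give $z$ the signs of that column. Then $z$ is within $O(\theta)$ of the column, so
\[
1\le z^\top\Gamma_S^{-1}z=\sum_{i\in S}b_i-\theta+O(\theta^2).
\]
Each $i$ lies in two of the four supports. Summing over the columns gives $\sum_ib_i\ge2+2\theta-O(\theta^2)$, hence $\langle\Pi,Z_0\rangle=2=\tr Z_0$. Therefore $Z_0=WTW^\top$ for a $4\times4$ matrix $T$ of rank at most $2$. Every diagonal entry of $Z_0$ is $\frac16$, which means $T_{pp}+T_{qq}\pm2T_{pq}=1$ for all $p<q$. This forces $T=I/2$, which has rank $4$. The claim follows.

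\emph{The instance.} Take an odd $n_0>1/\eta$ and work in $\R^{12}\oplus\R^{n_0}$. Each group is one point. The twelve points $v_i$ have share $1/13$ each, and the standard basis vectors of $\R^{n_0}$ have share $1/(13n_0)$ each. Let $P$ be the projector onto a plane, let $Z$ be its leading $12\times12$ block, and put $\tau=2-\tr Z$. Say that $y$ \emph{matches} a point $v$ if $(v^\top y)^2\ge v^\top Pv$.

If $\tau>1$, then $\sum_ib_i\le(1+\theta)\tr Z<\frac32$. The seven points $v_i$ with the smallest $b_i$ are matched by some $y$ with $\|y\|^2<\frac78$. Their share is $7/13$.

If $\tau\le1$, the claim lets us match six of the $v_i$ at squared length at most $1-\frac\tau2-\frac\eta2$. The $(n_0+1)/2$ basis vectors with the smallest diagonal entries of $P$ are matched, in the other block, at squared length at most $\frac\tau2+\frac1{2n_0}$. The total is less than $1$, and the matched share is $\frac12+\frac1{26n_0}$.

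The points are linearly independent. So in both cases we can perturb $y$ to make all the matches strict while keeping $\|y\|<1$. The line through $y$ is then preferred by a share of at least $(1+\beta_0)/2$, where $\beta_0=1/(13n_0)$.

For $r>2$, multiply these shares by $2/r$ and add $r-2$ new coordinate vectors, each a group of share $1/r$. A subspace in the core must contain every new vector, since otherwise that group prefers its own line. The rest of the subspace is a plane in the old space, and some line is preferred by a share above $1/r$. So the core is empty.
\end{proof}

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Write $h^{[1]}(\lambda,\lambda')=(h(\lambda)-h(\lambda'))/(\lambda-\lambda')$, read as $h'(\lambda)$ when $\lambda=\lambda'$, and similarly for $f$. We use the Daleckii--Krein formulas \citep[Section~2.3]{hiai2010}. At $B=\diag(\lambda_a)$, the first two derivatives of $\tr\phi$ in a symmetric direction $Z$ are
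\[
\langle h(B),Z\rangle\qquad\text{and}\qquad\sum_{a,a'}h^{[1]}(\lambda_a,\lambda_{a'})Z_{aa'}^2 .
\]
The third is a cubic form whose coefficients are twice the second divided differences of $h$. Since $h$, $h'$ and $h''$ are continuous and $O(r^2)$, the function $\tr\phi$ is $C^3$ and these three derivatives are bounded by $\poly$.

\begin{proof}
\emph{The Hessian in $x$.} For now let $x$ be arbitrary, and define $t,M,B,H$ from it. After a change of basis inside $U$ we may assume $B=\diag(\lambda_1,\dots,\lambda_r)$. Let $u_a$ be the columns of $U$, and put $f_a=f(\lambda_a)$.

Stack the matrices $(t_iA_i)^{1/2}$ into $R\in\R^{kd\times d}$. Let $J_i$ project $\R^{kd}$ onto its $i$th block, and let $D=D(z)=\sum_iz_iJ_i$. Then
\begin{equation}\label{eq:R}
R^\top R=M,\qquad R^\top D(z)R=\sum_iz_it_iA_i .
\end{equation}
The vectors $\hat u_a=Ru_a/\sqrt{\lambda_a}$ are orthonormal. Let $\Pi$ project onto the orthogonal complement of their span, and put $D_{aa'}=\hat u_a^\top D\hat u_{a'}$. The chain rule gives
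\[
z^\top Hz=\sum_af_a\|D\hat u_a\|^2+\sum_{a,a'}\lambda_a\lambda_{a'}h^{[1]}(\lambda_a,\lambda_{a'})D_{aa'}^2 .
\]
We substitute $\|D\hat u_a\|^2=\|\Pi D\hat u_a\|^2+\sum_{a'}D_{aa'}^2$ and use the identity
\[
f(\lambda)+f(\lambda')+2\lambda\lambda'h^{[1]}(\lambda,\lambda')=(\lambda+\lambda')f^{[1]}(\lambda,\lambda').
\]
With $\chi_{aa'}=(\lambda_a+\lambda_{a'})f^{[1]}(\lambda_a,\lambda_{a'})$, the result is
\begin{equation}\label{eq:H}
z^\top Hz=\sum_af_a\|\Pi D\hat u_a\|^2+\frac12\sum_{a,a'}\chi_{aa'}D_{aa'}^2 .
\end{equation}
Since $f$ is nondecreasing, $\chi_{aa'}\ge|f_a-f_{a'}|\ge0$. So $F(U,\cdot)$ is convex.

\emph{Two lower bounds on $H$.} Let $K=\sum_a\sqrt{f_a}\,\hat u_a\hat u_a^\top$. Computing in an eigenbasis of $K$ shows that $\frac12\|[K,D]\|_\F^2$ is the right side of \eqref{eq:H} with $(\sqrt{f_a}-\sqrt{f_{a'}})^2$ in place of $\chi_{aa'}$. This coefficient is at most $|f_a-f_{a'}|$, so
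\begin{equation}\label{eq:H1}
z^\top Hz\ge\tfrac12\|[K,D(z)]\|_\F^2 .
\end{equation}

Next let $\vartheta_a=\lambda_a(1-\lambda_a)_+\le f_a$. We claim that $\chi_{aa'}\ge\vartheta_a+\vartheta_{a'}$. If both eigenvalues are at most $1$, then $\chi_{aa'}=\lambda_a+\lambda_{a'}$. If $\lambda_a<1<\lambda_{a'}$, then $\chi_{aa'}\ge f_{a'}-f_a\ge1-\lambda_a$. If both are at least $1$, the right side is zero. This proves the claim, and \eqref{eq:H} gives $z^\top Hz\ge\sum_a\vartheta_a\|D\hat u_a\|^2$. That is,
\begin{equation}\label{eq:H2}
H\succeq\diag(\theta_i),\qquad\theta_i=\sum_a\lambda_a(1-\lambda_a)_+\|J_i\hat u_a\|^2=t_i\sum_a(1-\lambda_a)_+\,u_a^\top A_iu_a .
\end{equation}

\emph{The minimizer.} Let $\bar x=\max_ix_i$. We have $B\succeq(\epsilon/d)e^{\bar x}I$ and $(\log\lambda)_+\le\phi(\lambda)\le\lambda$. Hence
\[
F(U,x)\ge s\,\bar x_++\frac1k\sum_i(-x_i)_+-r\log(d/\epsilon),\qquad F(U,0)\le2k .
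\]
So a minimizer exists and $|\Phi|\le\poly$. The condition $\nabla_xF=0$ is the first part of \eqref{eq:budget}. Summing it over $i$ gives $\sum_af_a=r-s$. By \eqref{eq:f}, $\sum_a(1-\lambda_a)_+\ge\sum_a(1-f_a)=s$, which is the second part.

From $h\le1$ and $\tr A_i\le2$ we get $t_i\ge c_i/2\ge1/(2k)$. Some $\lambda_a$ is below $1$, so $\sum_it_i\le d/\epsilon$. Thus $\frac\epsilon{2d}I\preceq M\preceq\frac{2d}\epsilon I$. Also \eqref{eq:H2} gives $H\succeq\frac{s\epsilon}{2kd}I$, and with convexity this makes the minimizer unique.

\emph{Derivatives.} By the implicit function theorem the minimizer is a $C^2$ function of $U$. Along a geodesic, with subscripts denoting partial derivatives,
\begin{equation}\label{eq:env}
x'=-H^{-1}F_{x\alpha},\qquad\Phi'=F_\alpha,\qquad\Phi''=F_{\alpha\alpha}-F_{x\alpha}^\top H^{-1}F_{x\alpha}.
\end{equation}
The middle identity gives \eqref{eq:grad} and shows that $\Phi$ is $C^3$. Differentiating once more writes $\Phi'''$ as a fixed polynomial expression in $H^{-1}$ and derivatives of $F$ of order at most three. All of these are bounded by $\poly$.
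\end{proof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
\begin{proof}
Since $0<h\le1$, we have $0\preceq G\preceq I$. Put $Z=G-I+Q$, so that $Z\preceq Q$ and $Z\preceq G$. For $i\in S$, equation \eqref{eq:budget} and the hypothesis give
\[
c_i\le t_i\langle A_i,\,Uh(B)U^\top+Q-P-P'\rangle=t_i\langle A_i,Z\rangle+t_i\langle A_i,N-P'\rangle .
\]
Let $M_S=\sum_{i\in S}t_iA_i\preceq M$. As $c_i\ge(r-s-1)w_i$, it remains to show that $\langle M_S,Z\rangle\le\kappa\ell$.

This quantity is the trace of $M_S^{1/2}ZM_S^{1/2}$. Because $Z\preceq Q$, that matrix has at most $\ell$ positive eigenvalues. Because $Z\preceq G$, each of them is at most
\[
\|M_S^{1/2}GM_S^{1/2}\|=\|G^{1/2}M_SG^{1/2}\|\le\kappa .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:foster}}\label{app:foster}
\begin{proof}
Let $L$ be the Laplacian of the graph on $[k]$ with conductances $\omega_{ij}=\|J_iKJ_j\|_\F^2$. Then
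\[
z^\top Lz=\frac12\sum_{i,j}\omega_{ij}(z_i-z_j)^2=\frac12\|[K,D(z)]\|_\F^2 .
\]
So $H\succeq L$, and every $g_{ab}$ is orthogonal to $\ker L$. Let $W$ have the columns $v_1,\dots,v_m$. Fix $\zeta>0$ and give vertex $i$ the mass $\nu_i=\|J_iW\|_\F^2+\zeta$. The total mass is $m+k\zeta$. Put $\mathcal N=\diag(\nu_i)$.

\emph{Step 1: the heat flow.} For $j\in[k]$ and $\tau\ge0$ let $p^j(\tau)=e^{-\tau\mathcal N^{-1}L}e_j/\nu_j$. The matrix $-\mathcal N^{-1}L$ has nonnegative off-diagonal entries, and $L$ annihilates the constant vector. Therefore
\begin{equation}\label{eq:mass}
p_i^j(\tau)\ge0,\qquad\sum_i\nu_ip_i^j(\tau)=1 .
\end{equation}
Let $\tilde L=\mathcal N^{-1/2}L\mathcal N^{-1/2}$. If $g\perp\ker L$, then $\tilde g=\mathcal N^{-1/2}g$ is orthogonal to $\ker\tilde L$. The $j$th coordinate of $e^{-\tau\tilde L}\tilde g$ is $\sqrt{\nu_j}\,g^\top p^j(\tau)$. With $\dagger$ denoting the pseudoinverse,
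\[
g^\top H^{-1}g\le\sup_z\,(2g^\top z-z^\top Lz)=\tilde g^\top\tilde L^\dagger\tilde g=2\int_0^\infty\|e^{-\tau\tilde L}\tilde g\|^2d\tau=2\sum_j\nu_j\int_0^\infty(g^\top p^j(\tau))^2d\tau .
\]
A commutator of symmetric matrices is antisymmetric. Summing over $a<b$ therefore gives
\begin{equation}\label{eq:heat}
\sum_{a<b}g_{ab}^\top H^{-1}g_{ab}\le\sum_j\nu_j\int_0^\infty\big\|W^\top[K,D(p^j(\tau))]W\big\|_\F^2\,d\tau .
\end{equation}
We show that each integral on the right is at most $4$. Fix $j$ and write $p=p^j(\tau)$.

\emph{Step 2: removing the frame.} Put
\[
\Theta=\tfrac12I+D(p),\qquad\Xi=\Theta^{-1/2}[K,D(p)]\Theta^{-1/2}.
\]
The matrix $W^\top D(p)W$ is positive semidefinite. Its trace is $\sum_ip_i\|J_iW\|_\F^2\le1$, by \eqref{eq:mass}. So the eigenvalues $\kappa_1,\dots,\kappa_m$ of $W^\top\Theta W$ satisfy $\kappa_a+\kappa_b\le2$ for $a\ne b$, and hence $\kappa_a\kappa_b\le1$.

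Take a thin singular value decomposition $\Theta^{1/2}W=O\diag(\sqrt{\kappa_a})O'^\top$. The antisymmetric matrix $O^\top\Xi O$ has zero diagonal, so
\[
\big\|W^\top[K,D(p)]W\big\|_\F^2=\sum_{a\ne b}\kappa_a\kappa_b(O^\top\Xi O)_{ab}^2\le\|\Xi\|_\F^2=\sum_{i,j}\frac{\omega_{ij}(p_i-p_j)^2}{(\frac12+p_i)(\frac12+p_j)} .
\]

\emph{Step 3: a bounded entropy.} Let $\Psi(\tau)=\sum_i\nu_i\log(1+2p_i)$. By \eqref{eq:mass} and $\log(1+u)\le u$, we have $0\le\Psi\le2$. Since $\mathcal N\dot p=-Lp$,
\[
\Psi'=-\sum_i\frac{(Lp)_i}{\frac12+p_i}=-\frac12\sum_{i,j}\omega_{ij}(p_i-p_j)\Big(\frac1{\frac12+p_i}-\frac1{\frac12+p_j}\Big)=\frac12\|\Xi\|_\F^2 .
\]
Thus $\int_0^\infty\|\Xi\|_\F^2\,d\tau\le4$. The right side of \eqref{eq:heat} is at most $4(m+k\zeta)$, and we let $\zeta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:land}}\label{app:land}
\begin{proof}
Let $U$ be $\gamma$-stationary with $\gamma\le1$, and keep the notation of Appendix~\ref{app:weights}. We write $\err$ for any scalar, vector or matrix of norm at most $\gamma\cdot\poly$. We take $\gamma\le\gamma_0=1/\poly$, with $\gamma_0$ so small that each $\err$ below has norm at most $1/r^2$.

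\emph{Step 1: directions outside $U$.} By \eqref{eq:grad} and $h(\lambda)\ge\min\{1,1/\lambda\}$, we have $(I-P)MU=\err$. The Schur complement $\bar M=M-MUB^{-1}U^\top M$ vanishes on $U$, and
\begin{equation}\label{eq:block}
M=UBU^\top+\bar M+\err .
\end{equation}
Choose an orthonormal basis $(y_b)$ of $U^\perp$ with $\bar My_b=\mu_by_b$. Put $\tilde y_b=y_b-UB^{-1}U^\top My_b=y_b+\err$. These vectors satisfy exactly
\[
U^\top M\tilde y_b=0,\qquad\tilde y_b^\top M\tilde y_{b'}=y_b^\top\bar My_{b'} .
\]
In particular $1/\poly\le\mu_b\le\poly$. By \eqref{eq:R}, the vectors $\hat y_b=R\tilde y_b/\sqrt{\mu_b}$ and $\hat u_a$ together form an orthonormal system, and $K\hat y_b=0$. Define
\[
E=\{a:\lambda_a<1\},\qquad Y=\{b:\mu_b>1\},\qquad N=\sum_{b\in Y}\Big(1-\frac1{\mu_b}\Big)y_by_b^\top .
\]
Let $\sigma=\sum_{a\in E}(1-\lambda_a)$ and $\rho=\tr N$. By \eqref{eq:budget}, $\sigma\ge s$.

\emph{Step 2: one rotation.} Fix $a\in E$ and any $b$. The geodesic with $\Delta=y_be_a^\top$ replaces $u_a$ by $u_a\cos\alpha+y_b\sin\alpha$. With $x$ held fixed, at $\alpha=0$ we have
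\[
\partial_\alpha B=e_ay_b^\top MU+U^\top My_be_a^\top=\err,\qquad\partial_\alpha^2B=2(y_b^\top My_b-\lambda_a)e_ae_a^\top .
\]
In $F_{\alpha\alpha}$ and $F_{x\alpha}$, the term involving the second derivative of $\tr\phi$ has a factor $\partial_\alpha B$, so it is an $\err$. Since $h(\lambda_a)=1$, the remaining terms give
\[
F_{\alpha\alpha}=2(\mu_b-\lambda_a)+\err,\qquad(F_{x\alpha})_i=2t_iu_a^\top A_iy_b+\err .
\]
Define $g_{ab}\in\R^k$ by
\[
g_{ab}^\top z=\hat u_a^\top[K,D(z)]\hat y_b=\sqrt{\lambda_a}\,\hat u_a^\top D(z)\hat y_b ,
\]
where we used $f_a=\lambda_a$. By \eqref{eq:R}, $F_{x\alpha}=2\sqrt{\mu_b}\,g_{ab}+\err$. Put $T_{ab}=g_{ab}^\top H^{-1}g_{ab}$. Then \eqref{eq:env} reads $\Phi''=2(\mu_b-\lambda_a)-4\mu_bT_{ab}+\err$. Since $\Phi''\le\gamma$,
\begin{equation}\label{eq:second}
1-\frac{\lambda_a}{\mu_b}\le2T_{ab}+\err .
\end{equation}

\emph{Step 3: the largest $\mu_b$.} By Cauchy--Schwarz, $(g_{ab})_i^2\le\lambda_a\|J_i\hat u_a\|^2\|J_i\hat y_b\|^2$. With \eqref{eq:H2} this gives
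\[
\sum_{a\in E}(1-\lambda_a)T_{ab}\le\sum_i\frac1{\theta_i}\sum_{a\in E}(1-\lambda_a)(g_{ab})_i^2\le\sum_i\|J_i\hat y_b\|^2=1 .
\]
Multiply \eqref{eq:second} by $1-\lambda_a$ and sum over $a\in E$. As $\lambda_a<1$, we obtain $\sigma(1-1/\mu_b)\le2+\err$. Hence
\begin{equation}\label{eq:mu}
\mu_b\le\frac s{s-2}+\err\qquad\text{for all }b .
\end{equation}
Apply Lemma~\ref{lem:cert} with zero discount and $P'=0$. By \eqref{eq:block}, $G^{1/2}MG^{1/2}=Uf(B)U^\top+\bar M+\err$. By \eqref{eq:f} and \eqref{eq:mu}, $\kappa\le\frac s{s-2}+\err\le\frac{s-1}{s-3}$. In view of \eqref{eq:pref}, this proves (a).

\emph{Step 4: the trace of $N$.} Now let $s=17$, $m=|E|$ and $q=|Y|$. By \eqref{eq:H1}, Lemma~\ref{lem:foster} applies to the $m+q$ orthonormal vectors $\hat u_a$ $(a\in E)$ and $\hat y_b$ $(b\in Y)$. It gives $\sum_{E\times Y}T_{ab}\le4(m+q)$.

We have $\sum_{a\in E}\lambda_a=m-\sigma$ and $\sum_{b\in Y}1/\mu_b=q-\rho$. Summing \eqref{eq:second} over $E\times Y$ therefore yields $mq-(m-\sigma)(q-\rho)\le8(m+q)+\err$, or
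\[
q(\sigma-8)+m(\rho-8)-\sigma\rho\le\err .
\]
Suppose that $\rho\ge16$. Since $q\ge\rho$ and $m\ge\sigma\ge17$, the left side is at least
\[
\rho(\sigma-8)+\sigma(\rho-8)-\sigma\rho=(\sigma-8)(\rho-8)-64\ge8,
\]
a contradiction. So $\rho<16$. Also $\mu_b\le\frac87$ by \eqref{eq:mu}, and so $\langle M,N\rangle\le\frac87\rho+\err$. Altogether,
\begin{equation}\label{eq:N}
\|N\|\le\tfrac18,\qquad\tr N<16,\qquad\langle M,N\rangle<19 .
\end{equation}

\emph{Step 5: conclusion.} Use this $N$ in Lemma~\ref{lem:cert}. Then
\begin{equation}\label{eq:kappa}
G^{1/2}MG^{1/2}=Uf(B)U^\top+\sum_b\min\{\mu_b,1\}\,y_by_b^\top+\err,\qquad\text{so}\qquad\kappa\le1+\frac2r .
\end{equation}
Take $P'=0$ and $S=S_\epsilon(V,U)$ with $V\in\mathcal P_\ell$. For $\ell\le r$ we get $(r-18)w(S)<\ell+2+19$, so $r\,w(S)<\ell+39$. For $\ell>r$ the bound is trivial. This proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
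The extra dimensions come from the following lemma.

\begin{lemma}\label{lem:cover}
Let $N\succeq0$ satisfy $\|N\|\le\frac18$ and $\tr N\le16$. Let $\omega_1,\dots,\omega_k\ge0$ and $j\ge1$. In time polynomial in $d$, $k$ and $j$, one can find a projector $P'$ of rank at most $43j$, with range inside that of $N$, such that
\[
\sum_{i:\ \langle A_i,P'\rangle<\langle A_i,N\rangle}\omega_i\ \le\ \Big(\frac{11}{12}\Big)^j\sum_i\omega_i .
\]
\end{lemma}
\begin{proof}
Write $N=\sum_b\eta_by_by_b^\top$ with orthonormal $y_b$ and $\eta_b>0$. Pack the indices greedily into bins whose $\eta$-sum is at most $\frac12$. Every bin but the last has sum above $\frac38$, so there are at most $43$ bins.

Take $4$-wise independent uniform signs $\xi_b$, and for each bin $\mathcal B$ let $v_{\mathcal B}=\sum_{b\in\mathcal B}\xi_b\sqrt{\eta_b}\,y_b$. These vectors are orthogonal and have squared length at most $\frac12$. The projector $P_\xi$ onto their span thus satisfies
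\[
\langle A_i,P_\xi\rangle\ge2Z_i,\qquad Z_i=\sum_{\mathcal B}v_{\mathcal B}^\top A_iv_{\mathcal B},\qquad\mathbb EZ_i=\langle A_i,N\rangle .
\]
Now $Z_i$ is a sum of squares of linear forms in $\xi$, and the fourth moment of each form is at most three times its squared variance. By Minkowski's inequality, $\mathbb EZ_i^2\le3(\mathbb EZ_i)^2$. The Paley--Zygmund inequality gives $\Pr[2Z_i\ge\mathbb EZ_i]\ge\frac1{12}$.

So for some $\xi$, the groups with $\langle A_i,P_\xi\rangle\ge\langle A_i,N\rangle$ carry at least a twelfth of the weight. We find such a $\xi$ by enumerating a $4$-wise independent sample space of polynomial size \citep{alon1986}. Remove these groups and repeat, for $j$ rounds in all. Let $P'$ project onto the span of all the chosen vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Computing the weights.} By Appendix~\ref{app:weights}, the minimizer of $F(U,\cdot)$ lies in the box $[-\log(2k),\log(d/\epsilon)]^k$. There $F$ is convex with derivatives bounded by $\poly$, so projected gradient descent reaches any inverse-polynomial accuracy in value in polynomial time. The bounds on $H^{-1}$ and on the third derivatives make $F(U,\cdot)$ strongly convex, with modulus $1/\poly$, on a ball of radius $1/\poly$ around the minimizer. By convexity, accuracy in value then gives accuracy in $x$. Using \eqref{eq:env}, we can compute $t$, $\Phi$, and the gradient and Hessian of $\Phi$ to any inverse-polynomial accuracy.

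\emph{Counting iterations.} Run Algorithm~1 with $\gamma=\gamma_0$, computing the derivatives in step 2 to within $\gamma/4$. A returned point is then $\gamma$-stationary. Otherwise the first or the second derivative along $\Delta$ is at least $\gamma/2$. With $\alpha=\gamma/(2\Lambda)$, Taylor's theorem shows that one of the steps $\pm\alpha$ gains at least
\[
\min\Big\{\frac{\gamma\alpha}2-\frac{\Lambda\alpha^2}2,\ \frac{\gamma\alpha^2}4-\frac{\Lambda\alpha^3}6\Big\}=\frac{\gamma^3}{24\Lambda^2}.
\]
Carrying out step 3 to a suitable inverse-polynomial accuracy keeps half of this gain. Since $|\Phi|\le\Lambda$, there are $O(\Lambda^3/\gamma^3)$ iterations.

\emph{Dimension exactly $r$.} If $r\le17$ or $r=d$, every $U\in\mathcal P_r$ is $40$-stable. Otherwise take $s=17$ and apply Theorem~\ref{thm:land}(b).

\emph{Extra dimensions.} Let $r_0=r+21$. If $r_0\ge d$, return $\R^d$. Otherwise run Algorithm~1 with $s=17$ and with $r_0$ in place of $r$. Let $N$ be the matrix in \eqref{eq:N}, and let $P'$ come from Lemma~\ref{lem:cover}. We output the range $U'$ of $P+P'$, whose dimension is at most $r+21+43j$. For $V\in\mathcal P_\ell$ and $S=S_\epsilon(V,U')$, Lemma~\ref{lem:cert} with \eqref{eq:pref} and \eqref{eq:kappa} gives
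\[
(r+3)\,w(S)<\Big(1+\frac2r\Big)\ell+\delta,\qquad\delta=\sum_it_i\langle A_i,N-P'\rangle_+ .
\]
If $\delta\le\beta$, this implies $r\,w(S)<\ell+\beta$. If $\delta\le1/r$, it implies $r\,w(S)<\ell$, because $\ell\ge1$.

The weights $\omega_i=t_i\langle A_i,N\rangle$ sum to less than $19$, and with them Lemma~\ref{lem:cover} gives $\delta\le19(11/12)^j$. So $j=O(\log(1/\beta))$ rounds give $\delta\le\beta/2$, and $j=O(\log(2r))$ rounds give $\delta\le1/(2r)$. We use the second choice whenever $\beta<1/r$. With the weights $\omega_i=1$ instead, $j=O(\log(2k))$ rounds give $\delta=0$.

In the computation, $t$ and $N$ are replaced by inverse-polynomial approximations, with $N$ still supported on $U^\perp$ and still satisfying the hypotheses of Lemma~\ref{lem:cover}. This changes $\delta$ by at most $1/(2r)$, which each of the bounds above allows.
\end{proof}

\end{document}
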